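\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\n}{\hat{\mathbf n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Stationarity halves the dimension]{Stationarity halves the dimension: inverse regression and optimal prediction for spatial Markov fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stationary Markov random field in which the law of a site depends on its neighbors only through $D$ unknown linear combinations. This is the model behind spatial prediction by inverse regression. We prove that its effective dimension is $\lfloor D/2\rfloor$. For bounded fields whose log conditional density has smoothness $s\ge1$, the minimax excess risk of prediction from $n$ sites is of exact order $n^{-2s/(2s+\lfloor D/2\rfloor)}$, the lower bound holding on every large enough vicinity. If only the conditional mean is assumed to depend on $D$ indices, the order is $n^{-2s/(2s+D)}$. A single predictor attains all these rates. We also estimate the whole reduction space at the rate $\sqrt n$ when $2s\ge\lfloor D/2\rfloor+1$. No mixing condition and no linearity condition is used. The results rest on a structure theorem of Hammersley--Clifford type in which subspaces replace cliques.
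\end{abstract}
\maketitle

\noindent\textsc{Keywords:} Markov random fields; Spatial prediction; Dimension reduction; Inverse regression; Minimax rate; Ridge functions.

\section{Introduction}

A basic task of spatial statistics is to predict the value $Y$ of a random field at an unobserved site from the vector $X$ of its values at $d$ neighboring sites. Kriging is optimal for Gaussian fields. In general one has to estimate $m(x)=\E(Y|X=x)$, for instance by the kernel method of Biau and Cadre \cite{BC}. This is a $d$-dimensional smoothing problem, and a $5\times5$ window already gives $d=24$.

Loubes and Yao \cite{LY} proposed to overcome this difficulty, for stationary Markov fields, by the \emph{inverse regression} method of Li \cite{Li}. In Li's model the conditional density $p(y|x)$ satisfies
\begin{equation}\label{eq:law}
p(\cdot|x)=p(\cdot|x')\quad\text{whenever }\Phi x=\Phi x',
\end{equation}
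for an unknown $D\times d$ matrix $\Phi$. This implies the regression model
\begin{equation}\label{eq:mean}
m(x)=g(\Phi x).
\end{equation}
Their predictor first estimates $\Phi$, under strong mixing and Li's linearity condition, and then estimates $g$ by a $D$-dimensional kernel smoother. They give no rate for it. Later work on spatial inverse regression \cite{ANO,MON,CL} has concentrated on the first step. For independent data the second step has the squared error $n^{-2s/(2s+D)}$ of Stone \cite{St}, and one might expect that the best possible outcome for spatial data is to recover this rate.

We show that one can do polynomially better. In spatial prediction each variable is a response at its own site and a regressor at the neighboring sites, so the translates of $p$ must be compatible with a joint law. Under \eqref{eq:law} this constraint removes half of the dimensions. The minimax excess risk is of order
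\[
n^{-2s/(2s+\lfloor D/2\rfloor)}\ \text{ under \eqref{eq:law}},\qquad
n^{-2s/(2s+D)}\ \text{ under \eqref{eq:mean} alone}.
\]
A field with one index can thus be predicted at the parametric rate, and a field with two or three indices at the one-dimensional rate. The two models, which have the same prediction rate for independent data, have different rates for random fields.

It is classical that compatibility restricts conditional laws; see Brook \cite{Br}, Besag \cite{Be} and the survey \cite{ACS}. The Hammersley--Clifford theorem factorizes a positive Markov density over the cliques of its graph. The closest statistical result that we know is that of Vandermeulen, Tai and Aragam \cite{VTA}, who deduce from this factorization that the largest clique governs density estimation from independent copies.

Cliques explain the factor one half in a special case. If $\Phi$ just selects $D$ neighbors, a clique $A$ satisfies $2|A|-1\le|A-A|\le D+1$, so it contains at most $\lfloor D/2\rfloor$ sites besides the one to be predicted. For a general $\Phi$ this argument gives nothing. Besag's auto-models $p(y|x)\propto q(y)\exp(y\,\beta^Tx)$, studied for unknown $q$ in \cite{YNL}, have $D=1$ and arbitrarily large cliques. Our structure theorem replaces cliques by subspaces, and the sumset inequality by a linear analogue in the spirit of \cite{HLX}. It is expressed through mixed differences, as is usual for sums of ridge functions \cite{DS}.

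Section \ref{s:set} describes the setting and states the structure theorem. Section \ref{s:est} deals with the estimation of the conditional density and of the reduction space. The prediction theorem is in Section \ref{s:pred}, and Section \ref{s:con} concludes. All proofs are in Section \ref{s:proof}.

\section{General setting and preliminary results}\label{s:set}

\subsection{Notations and assumptions}
Let $N\ge1$. The \emph{vicinity} is a finite set $V=-V\subset\Z^N\setminus\{0\}$ with $d\ge2$ elements. Put $B=V\cup\{0\}$ and $\Lambda=B+B$. The field $(\xi_i)_{i\in\Z^N}$ takes its values in an interval $I\subset\R$, and its associated process is
\[
Y_i=\xi_i,\qquad X_i=(\xi_{i+k})_{k\in V}.
\]
For $S\subset\Z^N$ finite, we regard $\R^S$ as the space of functions on $\Z^N$ that vanish off $S$. The support $\supp U$ of a subspace is the union of the supports of its elements. Directional derivatives $\partial_v$ are taken in the sense of distributions in the interior of the domain, and $\Delta_vf(x)=f(x+v)-f(x)$. For functions, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure. The H\"older norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$, and the H\"older constants of exponent $s+1-\lceil s\rceil$ of the highest ones. Throughout,
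\[
1\le D\le d,\qquad r=\lfloor D/2\rfloor,\qquad M=2^{d+1}.
\]

\subsection{Spatial dependency}
We call $\xi$ a \emph{homogeneous Markov field} if there is a continuous function $p>0$ on $I\times I^V$, with $\int p(y|x)\,dy=1$ for all $x$, such that for every $i$ the conditional density of $\xi_i$ given all other sites is $p(\cdot|X_i)$. We write $\ell=\log p$ and $m(x)=\int yp(y|x)\,dy$.

This is our only assumption on dependence. Stationarity is used only through the fact that $p$ is the same at all sites. The field need not be mixing or ergodic, $p$ need not determine its law, and $V$ may be larger than the true neighborhood.

The \emph{effective dimension reduction} (EDR) \emph{space} is
\[
\mathcal E=\{v\in\R^V:\partial_v\ell=0\}^\perp\subset\R^V.
\]
Model \eqref{eq:law} holds for some $\Phi$ if and only if $\dim\mathcal E\le D$.

\subsection{Structure of the conditional density}
In this subsection $I$ may be unbounded.

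\begin{thm}\label{t:struct}
Let $\xi$ be a homogeneous Markov field satisfying \eqref{eq:law}. There are subspaces $U_1,\dots,U_M$ of $\mathcal E$, not necessarily distinct, with
\begin{equation}\label{eq:half}
\dim U_a+|\supp U_a|\le D,\qquad\text{and hence}\quad\dim U_a\le r,
\end{equation}
such that the mixed difference in the variable $x$,
\[
\Delta_{v_1}\cdots\Delta_{v_M}\ell(y,x),
\]
does not depend on $y$ whenever $v_a\in\R^V$ is orthogonal to $U_a$ for each $a$ and the $2^M$ points involved lie in $I^V$.
\end{thm}

The theorem needs no smoothness. The following corollary gives it a more explicit form.

\begin{cor}\label{c:struct}
Make the assumptions of Theorem \ref{t:struct}.
\begin{enumerate}
\item If $I$ is open and $p$ is $C^\infty$, then
\[
p(y|x)=c(x)\exp\Big\{\sum_bP_b(x)\,g_b(y,\Pi_bx)\Big\},
\]
where the sum is finite, the $P_b$ are polynomials, the $g_b$ are smooth, and the matrices $\Pi_b$ have rank at most $\lfloor D/2\rfloor$.
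\item In all cases there is a set $V_0$ of at most $D(D-1)$ neighbors such that $\ell(y,x)-\ell(y',x)$ is a polynomial in $(x_k)_{k\in V\setminus V_0}$.
\end{enumerate}
\end{cor}

\begin{rem}
The spaces $U_a$ need not be coordinate subspaces. On $\Z$, the interaction $\sum_tF(\xi_{t-1}+\xi_t+\xi_{t+1})$ gives
\[
p(y|x)\propto\exp\{F(x_{-2}+x_{-1}+y)+F(x_{-1}+y+x_1)+F(y+x_1+x_2)\}.
\]
Here $D=3$, and the relevant spaces are three lines, each supported by two sites.

Homogeneity is essential. If the lattice is cut into independent groups of $D+1$ sites, the conditional law of a given site can depend in an arbitrary way on $D$ neighbors.
\end{rem}

\section{Estimation of the conditional density and of the EDR space}\label{s:est}

From now on $I=[0,1]$, and $s\ge1$ and $L>0$ are fixed. Among the homogeneous Markov fields with $\|\ell\|_{C^s}\le L$, let $\mathcal M_D$ be the class of those satisfying \eqref{eq:law} for some $\Phi$. Let $\mathcal M_D^{\rm mean}\supset\mathcal M_D$ be the class of those satisfying \eqref{eq:mean} for some $\Phi$ and $g$. Let $\mathcal P_D$ be the set of conditional densities $p$ of the fields in $\mathcal M_D$. The letters $c,C$ denote positive constants that depend only on $N,V,s,L$.

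Let $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$ and $\n=n_1\cdots n_N$, where all $n_k$ exceed a constant depending on $V$. We observe one realization on $\mathcal O_{\mathbf n}=\mathcal I_{\mathbf n}\setminus\{i_0\}$, with $i_0+B\subset\mathcal I_{\mathbf n}$. Put
\[
\eps_k=\n^{-s/(2s+k)},\qquad k=0,1,2,\dots
\]
The upper bounds hold for every $V$. The lower bounds use the condition
\begin{equation}\tag{$V_k$}
\pm e,\pm2e,\dots,\pm ke\in V\quad\text{for some }e\in\Z^N\setminus\{0\}.
\end{equation}
It always holds for $k\le1$. It also holds when $B$ is a box or a ball of radius at least $k$.

Following Besag's coding method \cite{Be}, fix three disjoint sets $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of $\nu\ge c\n$ sites each. We choose them so that the $3\nu$ blocks $i+\Lambda$ are pairwise disjoint and contained in $\mathcal I_{\mathbf n}\setminus(i_0+B)$. An \emph{$\eps$-net} of a class of functions means a maximal subset whose elements are at $L^2$ distance more than $\eps$ from one another. All nets below are finite, by Lemma \ref{l:ent}. Ties are broken in a fixed order.

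\subsection{The conditional density}
Let $\tilde p$ minimize
\begin{equation}\label{eq:pilot}
\sum_{i\in\mathcal C_1}\Big\{\int f(y|X_i)^2dy-2f(Y_i|X_i)\Big\}
\end{equation}
over $f$ in an $\eps_{r+1}$-net of $\mathcal P_D$. A tilde will mark any quantity computed from $\tilde p$ in place of $p$.

\begin{thm}\label{t:dens}
We have $\sup_{\mathcal M_D}(\E\|\tilde p-p\|^4)^{1/2}\le C\eps_{r+1}^2$. Under $(V_r)$, every estimator $\hat p$ satisfies $\sup_{\mathcal M_D}\E\|\hat p-p\|^2\ge c\eps_{r+1}^2$.
\end{thm}

\subsection{A reweighted inverse regression}
For $u\in[0,1]$ and $t\in[0,1]^V$, set
\[
\varphi_u(y)=1_{\{y>u\}}-(1-u),\qquad
\psi_t(x)=e^{t^Tx}\prod_{k\in V}x_k(1-x_k),
\]
and define
\[
\gamma_{u,t}=\iint\varphi_u(y)\nabla\psi_t(x)\,\ell(y,x)\,dy\,dx,\qquad
\Gamma=\iint\gamma_{u,t}\gamma_{u,t}^T\,du\,dt.
\]
The matrix $\Gamma$ takes the place of $\operatorname{var}\E(X|Y)$.

Let $Z_i=(\xi_{i+k})_{k\in\Lambda\setminus B}$. Given the sites outside $i+B$, the block $(Y_i,X_i)$ has a density $\pi(\cdot|Z_i)$, which is computed from $p$ by formula \eqref{eq:brook} below. Thus $\tilde p$ also provides an estimate of the law of the regressors. Put
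\[
\hat\gamma_{u,t}=\tilde\gamma_{u,t}+\frac1\nu\sum_{i\in\mathcal C_2}
\frac{\varphi_u(Y_i)\nabla\psi_t(X_i)}{\tilde\pi(Y_i,X_i|Z_i)},\qquad
\hat\Gamma=\iint\hat\gamma_{u,t}\hat\gamma_{u,t}^T\,du\,dt.
\]

\begin{thm}\label{t:edr}
For every field in $\mathcal M_D$, the range of $\Gamma$ is $\mathcal E$, and in operator norm
\[
\E\|\hat\Gamma-\Gamma\|\le C\big(\n^{-1/2}+\eps_{r+1}^2\big).
\]
The bound is of order $\n^{-1/2}$ when $2s\ge\lfloor D/2\rfloor+1$.
\end{thm}

In the last case, standard perturbation bounds show that, for a fixed field, the eigenvectors of $\hat\Gamma$ with eigenvalue above $\n^{-1/4}$ span a space at distance $\mathcal O_p(\n^{-1/2})$ from $\mathcal E$. In particular its dimension is a consistent estimator of $\dim\mathcal E$.

\begin{rem}
The construction combines three ideas developed for independent data: reweighting \cite{CN}, average derivatives \cite{HS} and integral transforms \cite{ZZ}. For such data, other ways of avoiding the linearity condition are known; see \cite{MZ}. What is specific to random fields is that the weights are determined by $p$, so that they can be estimated at the rate $\eps_{r+1}$.
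\end{rem}

\section{Dimension reduction for spatial prediction}\label{s:pred}

\subsection{Prediction of a spatial process}
A predictor $\hat\xi$ of $\xi_{i_0}$ is any measurable function of the observations. If $p$ were known, the best one would be $m(X_{i_0})$. The excess risk is
\[
\mathcal R(\hat\xi)=\E(\hat\xi-\xi_{i_0})^2-\E(m(X_{i_0})-\xi_{i_0})^2=\E(\hat\xi-m(X_{i_0}))^2 .
\]
The following is our main statistical result.

\begin{thm}\label{t:pred}
There is a predictor $\hat\xi^*$, which does not use $D$ or $\Phi$, such that for all $1\le D\le d$,
\[
\sup_{\mathcal M_D}\mathcal R(\hat\xi^*)\le C\,\n^{-\frac{2s}{2s+\lfloor D/2\rfloor}},\qquad
\sup_{\mathcal M^{\rm mean}_D}\mathcal R(\hat\xi^*)\le C\,\n^{-\frac{2s}{2s+D}}.
\]
Conversely, under $(V_{\lfloor D/2\rfloor})$ and $(V_D)$ respectively, every predictor satisfies
\[
\sup_{\mathcal M_D}\mathcal R(\hat\xi)\ge c\,\n^{-\frac{2s}{2s+\lfloor D/2\rfloor}},\qquad
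\sup_{\mathcal M^{\rm mean}_D}\mathcal R(\hat\xi)\ge c\,\n^{-\frac{2s}{2s+D}}.
\]
The lower bounds remain true if the suprema are restricted to strictly stationary fields.
\end{thm}

\subsection{The dimension reduction predictor}
Fix $L_1\ge2L$ such that $\|\ell\|_{C^s}\le L$ implies $\|m\|_{C^s}\le L_1$. For $0\le k\le q$, let $\mathcal G^q_k$ be the class of functions $f$ on $[0,1]^q$ with $\|f\|_{C^s}\le L_1$ and the following property. There are subspaces $U_1,\dots,U_M$ of $\R^q$ of dimension at most $k$, which may depend on $f$, such that
\[
\Delta_{v_1}\cdots\Delta_{v_M}f=0\quad\text{wherever it is defined, if }v_a\perp U_a\text{ for all }a.
\]
Put
\begin{gather*}
h(y,x)=\ell(y,x)-\int\ell(y',x)\,dy',\\
G_u(x)=\int\varphi_u(y)\ell(y,x)\,dy=\int_u^1h(y,x)\,dy .
\end{gather*}
For a field in $\mathcal M_D$, Theorem \ref{t:struct} gives
\begin{equation}\label{eq:member}
G_u\in\mathcal G^d_r,\qquad h\in\mathcal G^{d+1}_{r+1},
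\end{equation}
where for $h$ we use the spaces $\R\times U_a$. The function $m$ need not belong to $\mathcal G_r^d$, and for the plug-in estimator $\tilde m$ Theorem \ref{t:dens} only gives the rate $\eps_{r+1}$. We therefore correct $\tilde m$ by a one-step method, in the sense of semiparametric theory \cite{BKRW}, based on estimates of the functions $G_u$.

\subsection*{Algorithm}
Carry out steps (1)--(4) for each $D=1,\dots,d$.
\begin{enumerate}
\item Compute $\tilde p$ by \eqref{eq:pilot}, and put $a(y,x)=(y-\tilde m(x))\,\tilde p(y|x)$.
\item For $u\in[0,1]$, let $R_u(y,x)=\tilde G_u(x)+\varphi_u(y)/\tilde p(y|x)$. Let $\hat G_u$ minimize $\sum_{i\in\mathcal C_2}(R_u(Y_i,X_i)-f(X_i))^2$ over an $\eps_r$-net of $\mathcal G^d_r$.
\item Let $\hat m_D(x)$ be the point of $[0,1]$ closest to
\[
\tilde m(x)+\int_0^1\frac{\partial a}{\partial y}(u,x)\,\big(\hat G_u(x)-\tilde G_u(x)\big)\,du .
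\]
\item Let $\check m_D$ minimize $\sum_{i\in\mathcal C_2}(Y_i-f(X_i))^2$ over an $\eps_D$-net of $\mathcal G_D^d$.
\item Let $\hat m$ minimize $\sum_{i\in\mathcal C_3}(Y_i-f(X_i))^2$ among the $2d$ functions $\hat m_D,\check m_D$. Set $\hat\xi^*=\hat m(X_{i_0})$.
\end{enumerate}

\section{Conclusion}\label{s:con}

For homogeneous Markov fields, a reduction of the conditional law to $D$ indices leaves a prediction problem of dimension $\lfloor D/2\rfloor$. Any procedure that only attains the $D$-dimensional rate is therefore suboptimal by a power of the sample size. The gain comes from the compatibility of the conditional laws, and it disappears if only the mean is reduced. Compatibility also lets one estimate the EDR space without mixing or linearity conditions.

The structure theorem allows unbounded values, but the rates are proved for bounded fields, a fixed vicinity, and known $s$ and $L$. The constants depend on $d$. Our estimators search over nets and serve to identify the optimal rates; we do not claim that they are computationally efficient.

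\section{Proofs and technical results}\label{s:proof}

\subsection{Conditional laws and deviation bounds}
For a configuration $z$, put $\ell_j(z)=\ell(z_j,(z_{j+k})_{k\in V})$. The first lemma is classical \cite{Br,Be}.

\begin{lem}\label{l:cond}
Let $\xi$ be a homogeneous Markov field and $A\subset\Z^N$ a finite ordered set. For almost every configuration $w$ outside $A$, the vector $\xi_A$ has a continuous positive conditional density $\pi_A(z|w)$. For $j\in A$, the function $\log\pi_A(z|w)-\ell_j(z,w)$ does not depend on $z_j$, and
\begin{equation}\label{eq:brook}
\log\frac{\pi_A(z|w)}{\pi_A(z'|w)}=\sum_{j\in A}\big\{\ell_j(z_{\le j},z'_{>j},w)-\ell_j(z_{<j},z'_{\ge j},w)\big\}.
\end{equation}
If $I=[0,1]$ and $|\ell|\le L$, the conditional density of $\xi_A$ given any family of sites outside $A$ lies between $e^{-L|A|}$ and $e^{L|A|}$.
\end{lem}

\begin{proof}
For almost every $w$, the conditional law of $\xi_A$ has one-site conditional densities $e^{\ell_j}$. It is therefore invariant under one sweep of the Gibbs sampler, whose transition density is positive. So it has an almost everywhere positive density $\pi_A$, with $\pi_A=e^{\ell_j}\int\pi_A\,dz_j$ almost everywhere. Telescoping gives \eqref{eq:brook} for almost all $(z,z')$. Fixing a suitable $z'$ gives a continuous positive version, and the identities extend to all points by continuity.

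If $|\ell|\le L$, the conditional density of one site given any family of other sites is an average of the densities $p(\cdot|x)$. It thus lies in $[e^{-L},e^L]$. The chain rule gives the last claim.
\end{proof}

Suppose $I=[0,1]$ and $A=B$. Formula \eqref{eq:brook} with $z'=0$ defines a probability density $\pi(\cdot|w)$ for every $w\in I^{\Lambda\setminus B}$, with $c\le\pi\le C$. Since $\xi_{\Lambda\setminus B}$ has a positive density, the identities of the lemma hold for all $w$, by continuity. The same is true of $\tilde\pi$, because $\tilde p\in\mathcal P_D$.

We shall also use an elementary bound. If $e^\lambda$ and $e^{\lambda'}$ are probability densities on a unit cube, with $|\lambda|,|\lambda'|\le C$, then
\begin{equation}\label{eq:var}
\|\lambda-\lambda'\|\le C\|g\|,\qquad\text{where }g=\lambda-\lambda'-\kappa,\quad\kappa=\textstyle\int(\lambda-\lambda').
\end{equation}
Indeed $e^{-\kappa}-1=\int e^{\lambda'}(e^g-1)$, so that $|\kappa|\le C\|g\|$.

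The next lemma takes the place of mixing conditions. It combines the usual analysis of minimum contrast estimators \cite{BM} with conditioning on blocks, a device used for parametric Gibbs fields in \cite{Co}. Let $\mathcal C$ be one of the three coding sets, and let $\mathcal F_{\mathcal C}$ be generated by the sites outside $\mathcal C+\Lambda$. Let $\mathcal N$ be a finite set of functions, bounded by a constant, in one of two settings.
\begin{itemize}
\item[(a)] The elements $f$ of $\mathcal N$ are functions of $x$. The contrast is $\rho_f(y,x)=(R(y,x)-f(x))^2$ with $|R|\le C$, and $\mu(x)=\int R(y,x)p(y|x)\,dy$.
\item[(b)] The elements $f$ of $\mathcal N$ are conditional densities. The contrast is $\rho_f(y,x)=\int f(y'|x)^2dy'-2f(y|x)$, and $\mu=p$.
\end{itemize}

\begin{lem}\label{l:dev}
Suppose $|\ell|\le L$. Let $\hat f$ minimize $\sum_{i\in\mathcal C}\rho_f(Y_i,X_i)$ over $\mathcal N$, and let $f_0\in\mathcal N$. The objects $\mathcal N$, $R$ and $f_0$ may be random if they are $\mathcal F_{\mathcal C}$-measurable. Then
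\[
\E\big(\|\hat f-\mu\|^4\,\big|\,\mathcal F_{\mathcal C}\big)^{1/2}\le C\Big(\|f_0-\mu\|^2+\frac{1+K}{\nu}\Big),
\]
where $K=\log\sum_{f\in\mathcal N}e^{-c\nu\|f-f_0\|^2}\le\log|\mathcal N|$.
\end{lem}

\begin{proof}
Write $|f|_x$ for $|f(x)|$ in case (a), and for the $L^2(dy)$ norm of $f(\cdot|x)$ in case (b). Let $\omega=\rho_f-\rho_{f_0}$. For some constant $C_1$ we have $|\omega|\le C_1$ and $\int\omega^2p\,dy\le C_1|f-f_0|_x^2$. Moreover
\[
\int\omega p\,dy=|f-\mu|_x^2-|f_0-\mu|_x^2\ge\tfrac12|f-f_0|_x^2-2|f_0-\mu|_x^2 .
\]
Take $\lambda=1/(4C_1)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\int e^{-\lambda\omega}p\,dy\le1-\tfrac\lambda4|f-f_0|_x^2+2\lambda|f_0-\mu|_x^2 .
\]
Given the sites outside $i+B$, the density of $X_i$ lies in $[e^{-Ld},e^{Ld}]$ by Lemma \ref{l:cond}. Hence
\[
\E\big(e^{-\lambda\omega(Y_i,X_i)}\,\big|\,\xi_j,\ j\notin i+B\big)\le\exp\big(-2c\|f-f_0\|^2+C\|f_0-\mu\|^2\big).
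\]
The blocks are disjoint, so this bound can be applied successively to each $i\in\mathcal C$. The event $\hat f=f$ implies $\sum_i\omega(Y_i,X_i)\le0$. Therefore
\[
\mathbf P(\hat f=f\,|\,\mathcal F_{\mathcal C})\le\exp\big(-2c\nu\|f-f_0\|^2+C\nu\|f_0-\mu\|^2\big).
\]
Multiply by $e^{c\nu\|f-f_0\|^2}$, sum over $f$, and apply Markov's inequality. It follows that $c\nu\|\hat f-f_0\|^2$ exceeds $C\nu\|f_0-\mu\|^2+K+t$ with conditional probability at most $e^{-t}$. Integration in $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:struct}}
Let $\mathbf 1_j$ be the indicator of the site $j$, and write $\partial_j$ for the derivative in this direction. Let $\tau_ju=u(\cdot-j)$. Put $W=\R\mathbf 1_0\oplus\mathcal E$, so that $\dim W\le D+1$. In this proof orthogonal complements are taken in $\R^\Lambda$.

Fix a boundary condition $w$ for which Lemma \ref{l:cond} holds with $A=\Lambda$, and put $H=\log\pi_\Lambda(\cdot|w)$. For $j\in B$, the function $\ell_j$ involves only sites of $\Lambda$, and $\partial_jH=\partial_j\ell_j$. By the definition of $\mathcal E$,
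\begin{equation}\label{eq:pde}
\partial_v\partial_jH=0\qquad\text{for }j\in B,\ v\in(\tau_jW)^\perp .
\end{equation}

\emph{Step 1: the support of $\mathcal E$ is symmetric.}
Let $j\in V\setminus\supp\mathcal E$, which means that $\partial_j\ell=0$. Then $\partial_0\partial_j\ell_j=\partial_0\partial_jH=\partial_0\partial_j\ell_0=0$. After translation by $-j$, this says that $\ell(y,x)-\ell(y',x)$ does not depend on $x_{-j}$. Neither does
\[
e^{-\ell(y',x)}=\int e^{\ell(y,x)-\ell(y',x)}dy.
\]
So $-j\notin\supp\mathcal E$.

\emph{Step 2: the subspaces and their dimension.}
For each of the $M$ subsets $T$ of $B$, define
\[
F_T=\R^T\cap W\cap\bigcap_{j\in T}\tau_jW .
\]
Let $U_T\subset\mathcal E$ be the image of $F_T$ under deletion of the coordinate $0$. We prove \eqref{eq:half} for $U_T$, which we may assume to be nonzero.

Let $S=\supp F_T$ and $S'=S\setminus\{0\}=\supp U_T$. A real vector space is not a finite union of proper subspaces, so some $u\in F_T$ has support exactly $S$. For $j\in S'$ we have $u\in\tau_jW$. Thus $u^j:=\tau_{-j}u$ belongs to $W$, and its support is $S-j$. The space $F'=\R\mathbf 1_0\oplus U_T$ is also contained in $W$, and its support is $S\cup\{0\}$. It suffices to find $|S'|$ vectors of $W$ that are linearly independent modulo $F'$, since then
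\[
1+\dim U_T+|S'|\le\dim W\le D+1.
\]

Order $\Z^N$ lexicographically; this order is translation invariant. Let $\alpha=\min S$ and $\beta=\max S$.

Suppose first that $\alpha\le0\le\beta$. Then $F'$ is supported between $\alpha$ and $\beta$. Consider a nontrivial combination $\sum_{j\in S'}c_ju^j$. If the largest $j$ with $c_j\ne0$ is positive, the combination takes the value $c_ju(\alpha)\ne0$ at the site $\alpha-j<\alpha$. Otherwise the smallest such $j$ is negative, and the combination takes the value $c_ju(\beta)\neq0$ at the site $\beta-j>\beta$. In both cases the combination is outside $F'$, as required.

Suppose next that $\alpha>0$. Then $S'=S$, and $F'$ is supported on sites $\ge0$. For $j\in S\setminus\{\alpha\}$, the smallest site in the support of $u^j$ is $\alpha-j$. These $|S|-1$ sites are distinct, negative, and strictly larger than $-\beta$. Since $\beta\in\supp\mathcal E$, Step 1 provides one more vector of $W$, whose smallest site is at most $-\beta$. We now have $|S|$ vectors with distinct negative smallest sites, and they are independent modulo $F'$. The case $\beta<0$ follows by reversing the order.

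Finally $\dim U_T\le|\supp U_T|$, which gives $\dim U_T\le r$.

\emph{Step 3: the differential equation.}
For each $T\subset B$, let $v_T\in\R^V$ be orthogonal to $U_T$. We claim that
\begin{equation}\label{eq:kill}
\partial_0\prod_{T\subset B}\partial_{v_T}H=0 .
\end{equation}
The vector $v_T$ is orthogonal to $F_T$. Since $\R^{\Lambda\setminus B}\subset W^\perp$,
\[
F_T^\perp=W^\perp+\R^{B\setminus T}+\sum_{j\in T}(\tau_jW)^\perp .
\]
By multilinearity we may therefore assume that each $v_T$ has been assigned one of three types:
\begin{itemize}
\item[(i)] $v_T\in W^\perp$;
\item[(ii)] $v_T=\mathbf 1_j$ for some $j\in B\setminus T$;
\item[(iii)] $v_T\in(\tau_jW)^\perp$ for some $j\in T$.
\end{itemize}
If type (i) occurs, \eqref{eq:kill} follows from \eqref{eq:pde} with $j=0$. Otherwise let $T^*$ be the set of all sites $j$ such that $\mathbf 1_j$ occurs as a vector of type (ii). By this definition, $v_{T^*}$ cannot be of type (ii). So $v_{T^*}\in(\tau_jW)^\perp$ for some $j\in T^*$, while another factor of the product is $\partial_j$. Again \eqref{eq:pde} gives \eqref{eq:kill}.

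As $\partial_0H=\partial_0\ell_0$, equation \eqref{eq:kill} also holds for $\ell$. A mixed difference of a smooth function is an integral of the corresponding mixed derivative over a parallelepiped. Mollifying $\ell$ therefore proves the theorem when all the points are interior. The general case follows by contracting towards an interior point and using continuity. \qed

\subsection{Proof of Corollary \ref{c:struct}}
(1) We use two published results.
\begin{itemize}
\item If $\mathfrak a_1,\dots,\mathfrak a_M$ are nonzero ideals of a polynomial ring, each generated by linear forms, then $\mathfrak a_1\cdots\mathfrak a_M=\bigcap_A(\sum_{a\in A}\mathfrak a_a)^{|A|}$, where $A$ runs over the nonempty subsets of $\{1,\dots,M\}$ \cite[Lemma 3.2]{CH}.
\item If $\Omega$ is open and convex, $C^\infty(\Omega)$ is an injective module over the ring $\mathbb C[\partial]$ of differential operators with constant coefficients. This is the Ehrenpreis--Malgrange--Palamodov theorem; see \cite{Pa,Ob}.
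\end{itemize}
Apply injectivity to the embedding $\mathbb C[\partial]/\bigcap_A\mathfrak b_A\to\bigoplus_A\mathbb C[\partial]/\mathfrak b_A$. It shows that a smooth function annihilated by a finite intersection of ideals $\mathfrak b_A$ is a sum of smooth functions, each annihilated by one of them.

Take $\Omega=I\times I^V$ and fix $y_0\in I$. Let $\mathfrak a_a$ be generated by the $\partial_v$ with $v\in\R^V$ orthogonal to $U_a$. By Theorem \ref{t:struct}, the product of these ideals annihilates $\ell(y,x)-\ell(y_0,x)$. This function is therefore a sum of smooth functions $f_A$, with $f_A$ annihilated by $(\sum_{a\in A}\mathfrak a_a)^{|A|}$. Let $\Pi_A$ be the orthogonal projection on $\bigcap_{a\in A}U_a$. On each fibre of $(y,x)\mapsto(y,\Pi_Ax)$, which is convex, $f_A$ is a polynomial of degree less than $|A|$. Its coefficients are smooth functions of $(y,\Pi_Ax)$. Taking real parts gives the result.

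(2) The space $\sum_aU_a$ has a basis of at most $D$ vectors taken from $\bigcup_aU_a$. By \eqref{eq:half}, each of them is supported by at most $D-1$ sites. Let $V_0$ be the union of these supports. Every vector supported off $V_0$ is orthogonal to all the $U_a$. So all differences of order $M$ of $\ell(y,\cdot)-\ell(y',\cdot)$ in the variables outside $V_0$ vanish, and this continuous function is a polynomial in those variables. \qed

\subsection{Entropy and interpolation bounds}

\begin{lem}\label{l:ent}
Let $1\le k\le q\le d+1$. For every $\eps>0$, an $\eps$-separated subset of $\mathcal G_k^q$ has at most $\exp(C\eps^{-k/s})$ elements. The class $\mathcal G^q_0$ consists of polynomials of degree less than $M$.
\end{lem}

\begin{proof}
If $k=0$, all derivatives of order $M$ vanish. Let $k\ge1$. It suffices to bound covering numbers. We use the theorem of Kolmogorov and Tikhomirov \cite{KT}: a ball of radius $R$ in $C^s$ of a fixed $k$-dimensional cube is covered by $\exp(C(R/\eps)^{k/s})$ uniform balls of radius $\eps$, and by one if $\eps\ge R$.

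\emph{Step 1: uniform approximation on $Q_0=[1/3,2/3]^q$.}
Let $f\in\mathcal G^q_k$. Enlarge its subspaces so that each has dimension $k$. Extend $f$ to $\R^q$, with support in a fixed ball and $C^s$ norm at most $C$. Let $A_a$ be the operator that averages the translates of a function along $U_a^\perp$ against a fixed smooth radial probability density supported in the ball of radius $1/(3M)$. If $k=q$, let $A_a$ be the identity. Averaging the difference equation gives $\prod_a(1-A_a)f=0$ on $Q_0$. By telescoping,
\[
f=\sum_{a=1}^MA_af_a\ \text{ on }Q_0,\qquad f_a=\prod_{b<a}(1-A_b)f,\qquad\|f_a\|_{C^s}\le C.
\]

Write $A_af_a=F\circ O$, where $O$ is orthogonal and maps $U_a$ onto $\R^k\times\{0\}$. Then $F(t,w)$, with $(t,w)\in\R^k\times\R^{q-k}$, is supported in a fixed ball. It is the convolution in $w$ of a function bounded in $C^s$ with a fixed smooth kernel. Expand $F$ in a Fourier series in $w$ on a fixed large cube. The coefficients $F_j(t)$, $j\in\Z^{q-k}$, satisfy $\|F_j\|_{C^s}\le C_\kappa(1+|j|)^{-\kappa}$ for every $\kappa$.

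Approximate each $F_j$ within $\eps(1+|j|)^{-q-1}$. The total error is at most $C\eps$. For $\kappa$ large, the logarithm of the number of approximants is at most
\[
C\eps^{-k/s}\sum_j(1+|j|)^{-(\kappa-q-1)k/s}\le C\eps^{-k/s}.
\]
Since $F$ is Lipschitz, $O$ can be replaced by one of $(1+C/\eps)^{q^2}$ matrices, with a further error $C\eps$. So the restriction of $\mathcal G^q_k$ to $Q_0$ is covered by $\exp(C\eps^{-k/s})$ uniform balls of radius $\eps$, and by one if $\eps\ge L_1$.

\emph{Step 2: the whole cube.}
Up to a null set, $[0,1]$ is partitioned by the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. Products of these intervals partition $[0,1]^q$ into boxes $Q$, whose volumes satisfy $\sum_Q|Q|^\kappa<\infty$ for every $\kappa>0$.

The concentric box $3Q$ lies in $[0,1]^q$. The diagonal affine map of $[0,1]^q$ onto $3Q$ is a contraction that sends $Q_0$ to $Q$. Composition with this map sends $\mathcal G^q_k$ into itself, since it changes the subspaces but not their dimensions. By Step 1 we can thus approximate on each $Q$ with uniform error $\eps|Q|^{-1/4}$. Only finitely many boxes need more than one approximant. The squared $L^2$ error is at most $\eps^2\sum_Q|Q|^{1/2}\le C\eps^2$. The logarithm of the number of approximants is at most $C\eps^{-k/s}\sum_Q|Q|^{k/(4s)}\le C\eps^{-k/s}$.
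\end{proof}

It follows that, when Lemma \ref{l:dev} is applied to an $\eps_k$-net of $\mathcal G^d_k$,
\begin{equation}\label{eq:K}
(1+K)/\nu\le C\eps_k^2\qquad(0\le k\le d).
\end{equation}
For $k\ge1$ this holds because $\eps_k^{-k/s}=\n\eps_k^2$. For $k=0$ the net lies in a space of fixed finite dimension. So at most $(2j+1)^C$ of its points are within $j\eps_0$ of $f_0$, and $\nu\eps_0^2\ge c$ gives $K\le C$.

The next lemma uses the bound on the supports in \eqref{eq:half}.

\begin{lem}\label{l:sup}
Let $p,\tilde p\in\mathcal P_D$ and $\delta=\|p-\tilde p\|$. Let $\eta(x)$ be the $L^2(dy)$ norm of $(h-\tilde h)(\cdot,x)$. Then $\|\eta\|\le C\delta$ and $\|\eta\|_\infty\le C\delta^{1/(r+1)}$.
\end{lem}

\begin{proof}
The first claim follows from $\|h-\tilde h\|\le\|\ell-\tilde\ell\|\le e^L\delta$. For the second we may assume $\delta>0$.

Let $S_1,\dots,S_{2M}$ be the supports of the subspaces given by Theorem \ref{t:struct} for $p$ and for $\tilde p$. By \eqref{eq:half}, $|S_a|\le D-1\le2r$. Fix $x$ and $0<b\le1/4$. Put $\sigma_k=1$ if $x_k\le1/2$, and $\sigma_k=-1$ otherwise. Take independent random vectors $\zeta_0,\dots,\zeta_{2M}$ with independent coordinates, as follows. The coordinate $k$ of $\zeta_0$ is uniform on $\sigma_k[0,b]$. For $a\ge1$, the coordinate $k$ of $\zeta_a$ is zero if $k\in S_a$, and uniform on $\sigma_k[0,1/(8M)]$ otherwise.

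The mixed difference $\Delta_{\zeta_1}\cdots\Delta_{\zeta_{2M}}(h-\tilde h)(y,x+\zeta_0)$ is well defined, and it vanishes for every $y$. By the triangle inequality in $L^2(dy)$,
\[
\eta(x+\zeta_0)\le\sum_{\emptyset\ne A\subset\{1,\dots,2M\}}\eta\Big(x+\zeta_0+\sum_{a\in A}\zeta_a\Big).
\]
The density of $\zeta_0+\zeta_a$ is at most $Cb^{-2r}$, and adding independent vectors preserves this bound. By the Cauchy--Schwarz inequality, each term on the right has expectation at most $Cb^{-r}\|\eta\|$. As $\eta$ is Lipschitz, $\eta(x)\le C(b+b^{-r}\delta)$. Take $b=\min(1/4,\delta^{1/(r+1)})$, and note that $\delta\le C$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{t:dens}}
Since $p=e^h/\int e^hdy$, we have $\|p-p'\|\le C\|h-h'\|$ on $\mathcal P_D$. By \eqref{eq:member} and Lemma \ref{l:ent}, an $\eps_{r+1}$-net $\mathcal N$ of $\mathcal P_D$ satisfies $\log|\mathcal N|\le C\n\eps_{r+1}^2$. By maximality, it contains an $f_0$ with $\|f_0-p\|\le\eps_{r+1}$. Apply Lemma \ref{l:dev} in setting (b). \qed

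\subsection{Proof of Theorem \ref{t:edr}}
The function $G_u$ is Lipschitz, and $\psi_t$ vanishes on the boundary of the cube. So $v^T\gamma_{u,t}=-\int\psi_t\,\partial_vG_u\,dx$. By continuity in $(u,t)$ and uniqueness of Laplace transforms, $\Gamma v=0$ if and only if $\partial_vG_u=0$ for all $u$. This is equivalent to $\partial_vh=0$, and hence to $\partial_v\ell=0$. Thus the symmetric matrix $\Gamma$ has range $\mathcal E$.

Fix $(u,t)$. Write $z=(y,x)$ and $\chi(z)=\varphi_u(y)\nabla\psi_t(x)$, so that $\int\chi\,dy=0$. Let $\lambda(z,w)=\log\pi(z|w)-\log\tilde\pi(z|w)$, a bounded function. Denote by $S_i$ the $i$th term of the sum in $\hat\gamma_{u,t}$. Its conditional expectation given the sites outside $i+B$ is
\[
\bar S_i=\int\chi(z)e^{\lambda(z,Z_i)}dz=\int\chi(z)\lambda(z,Z_i)\,dz+O\Big(\int\lambda(z,Z_i)^2dz\Big).
\]
By Lemma \ref{l:cond}, $\lambda-(\ell-\tilde\ell)$ does not depend on $y$. The first term on the right is therefore exactly $\gamma_{u,t}-\tilde\gamma_{u,t}$. For the remainder, \eqref{eq:var} and then \eqref{eq:brook} give
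\[
\iint\lambda^2\,dz\,dw\le C\iiint\big(\lambda(z,w)-\lambda(z',w)\big)^2dz\,dz'\,dw\le C\|\ell-\tilde\ell\|^2 .
\]
Given $\mathcal F_{\mathcal C_2}$, the function $\tilde p$ is fixed and $Z_i$ has a bounded density. By Theorem \ref{t:dens}, the remainder has expected norm at most $C\eps_{r+1}^2$.

Each variable $S_i-\bar S_i$ is a bounded function of $\tilde p$ and $\xi_{i+\Lambda}$, and it is centered given the sites outside $i+B$. Since the blocks are disjoint, these variables are orthogonal. Consequently
\[
\E|\hat\gamma_{u,t}-\gamma_{u,t}|\le C(\nu^{-1/2}+\eps_{r+1}^2),
\]
uniformly in $(u,t)$. Both $\hat\gamma$ and $\gamma$ are bounded, so the bound for $\hat\Gamma$ follows. \qed

\subsection{Proof of the upper bounds in Theorem \ref{t:pred}}
Let the field belong to $\mathcal M_D$, and let $\delta$ and $\eta$ be as in Lemma \ref{l:sup}. By \eqref{eq:var}, $\int(\ell-\tilde\ell)^2dy\le C\eta(x)^2$. By Lemma \ref{l:sup} and Theorem \ref{t:dens},
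\begin{equation}\label{eq:rem}
\E\|\eta^2\|^2\le\E\big(\|\eta\|_\infty^2\|\eta\|^2\big)\le C\,\E\,\delta^{2\frac{r+2}{r+1}}\le C\eps_{r+1}^{2\frac{r+2}{r+1}}\le C\eps_r^2 .
\end{equation}
Here the exponent of $\delta$ is at most $4$. The last inequality holds because
\[
(r+2)(2s+r)-(r+1)(2s+r+1)=2s-1>0.
\]

Since $\int\varphi_u=0$, the conditional mean of $R_u$ is
\[
\mu_u(x)=\tilde G_u(x)+\int\varphi_ue^{\ell-\tilde\ell}dy=G_u(x)+O(\eta(x)^2).
\]
By \eqref{eq:member}, the net in step (2) contains an $f_0$ within $\eps_r$ of $G_u$. The function $R_u$ is bounded and $\mathcal F_{\mathcal C_2}$-measurable. Lemma \ref{l:dev}, \eqref{eq:K} and \eqref{eq:rem} give, uniformly in $u$,
\begin{equation}\label{eq:G}
\E\|\hat G_u-G_u\|^2\le C\big(\eps_r^2+\E\|\eta^2\|^2\big)\le C\eps_r^2 .
\end{equation}

The function $a(\cdot,x)$ has integral zero, and its Lipschitz constant is at most $C$. Hence $a(y,x)=\int_0^1\frac{\partial a}{\partial y}(u,x)\varphi_u(y)\,du$. It follows that
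\begin{align*}
m(x)-\tilde m(x)&=\int a\,e^{\ell-\tilde\ell}dy=\int a\,(\ell-\tilde\ell)\,dy+O(\eta(x)^2)\\
&=\int_0^1\frac{\partial a}{\partial y}(u,x)\big(G_u(x)-\tilde G_u(x)\big)du+O(\eta(x)^2).
\end{align*}
Comparing with step (3), and using $0\le m\le1$, we obtain
\[
|\hat m_D-m|\le C\int_0^1|\hat G_u-G_u|\,du+C\eta^2.
\]
By \eqref{eq:rem} and \eqref{eq:G}, $\E\|\hat m_D-m\|^2\le C\eps_r^2$.

If the field belongs to $\mathcal M_D^{\rm mean}$, then $m\in\mathcal G_D^d$, with every $U_a$ equal to the row space of $\Phi$. Lemma \ref{l:dev} and \eqref{eq:K} give $\E\|\check m_D-m\|^2\le C\eps_D^2$.

The $2d$ candidates in step (5) are bounded and $\mathcal F_{\mathcal C_3}$-measurable. One more application of Lemma \ref{l:dev} gives
\[
\E\|\hat m-m\|^2\le C\min\big(\E\|\hat m_D-m\|^2,\ \E\|\check m_D-m\|^2\big)+C/\n .
\]
Finally, $\hat m$ uses no site of $i_0+B$. So $\mathcal R(\hat\xi^*)\le e^{Ld}\,\E\|\hat m-m\|^2$ by Lemma \ref{l:cond}. \qed

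\subsection{Proof of the lower bounds in Theorems \ref{t:dens} and \ref{t:pred}}
\emph{A family of stationary fields.}
Let $k\ge0$ and assume $(V_k)$. Let $\theta(z_0,\dots,z_k)$ be smooth, supported in $(0,\frac12)^k\times(\frac12,1)$, and of integral zero in each variable. Suppose $|\theta|\le1/2$.

The Markov chain of order $k$ with transition density $1+\theta(z_{t-k},\dots,z_t)$ has a stationary version in which $k$ consecutive values are independent and uniform. Place independent copies of this chain on the cosets of $\Z e$. This defines a strictly stationary field, with law $\mathbf P_\theta$.

Write $z_t=\xi_{te}$. The conditional density of $z_0$ given all other sites is proportional to $\prod_{t=0}^k(1+\theta(z_{t-k},\dots,z_t))$. At most one factor differs from $1$. Indeed, for $t<t'$, the factor $t$ requires $z_t>1/2$ and the factor $t'$ requires $z_t<1/2$. The product thus equals
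\begin{equation}\label{eq:ptheta}
p_\theta=1+\sum_{t=0}^k\theta(z_{t-k},\dots,z_t),
\end{equation}
which already integrates to one in $z_0$. This density involves only $2k$ neighbors. Also $\|\log p_\theta\|_{C^s}\le L$ if $\|\theta\|_{C^s}$ is small enough.

Each coset of $\Z e$ meets $\mathcal I_{\mathbf n}$ in consecutive sites. The Kullback divergence between the laws of the observations therefore satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbf P_\theta,\mathbf P_0)\le\n\int(1+\theta)\log(1+\theta)\le\n\|\theta\|^2 .
\end{equation}

\emph{Perturbations.}
Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $\int\psi=\int t\psi(t)\,dt=0$. For $q\ge1$, let $J=\lceil\n^{1/(2s+q)}\rceil+8$ and $b=1/(2J)$. Divide a $q$-dimensional cube of side $1/2$ into $J^q$ cubes of side $b$, with lower corners $x^j$. For $\omega\in\{0,1\}^{J^q}$ and a small constant $\kappa>0$, put
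\[
f_\omega(x)=\kappa b^s\sum_j\omega_j\prod_{l=1}^q\psi\big((x_l-x^j_l)/b\big).
\]
Then $\|f_\omega\|_{C^s}\le C\kappa$ and $\n\|f_\omega\|^2\le C\kappa^2J^q$. By the Varshamov--Gilbert lemma, there are at least $2^{J^q/8}$ nonzero words which, together with the zero word, give functions at mutual distance at least $c\kappa\eps_q$. Fano's method then gives a squared-risk lower bound $c\eps_q^2$ for any parameter that is separated to this order, provided that the divergences from $\mathbf P_0$ are at most a small enough multiple of $J^q$. For both facts see \cite[Lemma 2.9 and Theorem 2.5]{Ts}.

\emph{The conditional density.}
Take $k=r$, $q=r+1$, and $\theta=f_\omega$ on the cube $(0,\frac12)^r\times(\frac12,1)$. These fields belong to $\mathcal M_D$, because $2r\le D$. In \eqref{eq:ptheta}, the terms with indices $t<t'$ are orthogonal, as one sees by integrating in $z_{t'}$. Hence $\|p_\theta-p_{\theta'}\|^2=(r+1)\|\theta-\theta'\|^2$. With \eqref{eq:KL} and $\kappa$ small, this proves the lower bound of Theorem \ref{t:dens}.

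\emph{Prediction.}
Any predictor can be written $\hat\xi=\bar m(X_{i_0})$, where the function $\bar m$ depends on the observations outside $i_0+B$. By Lemma \ref{l:cond}, $\mathcal R(\hat\xi)\ge e^{-Ld}\,\E\|\bar m-m\|^2$. It thus suffices to bound the risk of estimating $m$.

Fix a smooth $\chi$ supported in $(\frac12,1)$, with $\int\chi=0$ and $\int y\chi(y)\,dy=1$. For $k\ge1$, take $q=k$ and
\[
\theta(z_0,\dots,z_k)=f_\omega(z_0,\dots,z_{k-1})\,\chi(z_k),
\]
with $f_\omega$ on the cube $(0,\frac12)^k$. Multiply \eqref{eq:ptheta} by $z_0$ and integrate in $z_0$. The terms with $t\ge1$ vanish by the moment conditions on $\psi$. We obtain exactly
\[
m(x)=\tfrac12+f_\omega(x_{-ke},\dots,x_{-e}).
\]
By \eqref{eq:KL} and Fano's method, the minimax risk over these fields is at least $c\eps_k^2$. For $k=r$ they belong to $\mathcal M_D$. For $k=D$ they belong to $\mathcal M_D^{\rm mean}$, by the last display.

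There remains the case $r=0$. Take $k=0$, and compare $\theta=0$ with $\theta=\kappa\n^{-1/2}\chi$. The means differ by $\kappa\n^{-1/2}$, and the divergence is at most $C\kappa^2$. The two-point method \cite[Theorem 2.2]{Ts} gives the lower bound $c/\n=c\eps_0^2$. \qed

\begin{thebibliography}{99}
\bibitem{ANO} M. M. R. Affossogbe, G. M. Nkiet and C. Ogouyandjou, Dimension reduction in spatial regression with kernel SAVE method, arXiv:1909.09996.
\bibitem{ACS} B. C. Arnold, E. Castillo and J. M. Sarabia, Conditionally specified distributions: an introduction, \emph{Statist. Sci.} 16 (2001).
\bibitem{Be} J. Besag, Spatial interaction and the statistical analysis of lattice systems, \emph{J. Roy. Statist. Soc. B} 36 (1974).
\bibitem{BC} G. Biau and B. Cadre, Nonparametric spatial prediction, \emph{Stat. Inference Stoch. Process.} 7 (2004).
\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner, \emph{Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins University Press, 1993.
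\bibitem{BM} L. Birg\'e and P. Massart, Rates of convergence for minimum contrast estimators, \emph{Probab. Theory Related Fields} 97 (1993).
\bibitem{Br} D. Brook, On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems, \emph{Biometrika} 51 (1964).
\bibitem{CL} S. B. Chatla and R. Liu, Inverse regression for spatially distributed functional data, arXiv:2402.03206.
\bibitem{Co} F. Comets, On consistency of a class of estimators for exponential families of Markov random fields on the lattice, \emph{Ann. Statist.} 20 (1992).
\bibitem{CH} A. Conca and J. Herzog, Castelnuovo--Mumford regularity of products of ideals, \emph{Collect. Math.} 54 (2003).
\bibitem{CN} R. D. Cook and C. J. Nachtsheim, Reweighting to achieve elliptically contoured covariates in regression, \emph{J. Amer. Statist. Assoc.} 89 (1994).
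\bibitem{DS} P. Diaconis and M. Shahshahani, On nonlinear functions of linear combinations, \emph{SIAM J. Sci. Statist. Comput.} 5 (1984).
\bibitem{HS} W. H\"ardle and T. M. Stoker, Investigating smooth multiple regression by the method of average derivatives, \emph{J. Amer. Statist. Assoc.} 84 (1989).
\bibitem{HLX} X.-D. Hou, K. H. Leung and Q. Xiang, A generalization of an addition theorem of Kneser, \emph{J. Number Theory} 97 (2002).
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\eps$-entropy and $\eps$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{Li} K.-C. Li, Sliced inverse regression for dimension reduction, \emph{J. Amer. Statist. Assoc.} 86 (1991).
\bibitem{LY} J.-M. Loubes and A.-F. Yao, Kernel inverse regression for spatial random fields, arXiv:0812.3254.
\bibitem{MZ} Y. Ma and L. Zhu, A semiparametric approach to dimension reduction, \emph{J. Amer. Statist. Assoc.} 107 (2012).
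\bibitem{MON} C. Muehlmann, H. Oja and K. Nordhausen, Sliced inverse regression for spatial data, arXiv:2007.01010.
\bibitem{Ob} U. Oberst, Multidimensional constant linear systems, \emph{Acta Appl. Math.} 20 (1990).
\bibitem{Pa} V. P. Palamodov, \emph{Linear Differential Operators with Constant Coefficients}, Springer, 1970.
\bibitem{St} C. J. Stone, Optimal global rates of convergence for nonparametric regression, \emph{Ann. Statist.} 10 (1982).
\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{VTA} R. A. Vandermeulen, W. M. Tai and B. Aragam, Dimension-independent rates for structured neural density estimation, arXiv:2411.15095.
\bibitem{YNL} Z. Yang, Y. Ning and H. Liu, On semiparametric exponential family graphical models, \emph{J. Mach. Learn. Res.} 19 (2018).
\bibitem{ZZ} Y. Zhu and P. Zeng, Fourier methods for estimating the central subspace and the central mean subspace in regression, \emph{J. Amer. Statist. Assoc.} 101 (2006).
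\end{thebibliography}

\end{document}
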